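# HOW FAR CAN A WALK TAKE YOU? EVERY RANKING PROFILE OCCURS AT A COMMON WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At fixed embedding width, changing the random-walk window can slightly raise or lower link-prediction AUC. We ask how large this effect can be, and whether the AUC at some windows constrains it at the others. For the bounded, rank-constrained optimum of skip-gram with negative sampling (SGNS), no such constraint holds at all widths. Given finitely many walk distributions and a target in $[0,1]$ for each, we construct one graphon on which the global optima of a common width attain all the targets to within $\varepsilon$. Degrees are constant, the rank cutoff is separated, and the spectrum does not depend on the targets. In particular, one-step training can have AUC below $\varepsilon$ while window two has AUC above $1-\varepsilon$. Width $\widetilde O(\varepsilon^{-4})$ suffices for this reversal, and width $\Omega(\varepsilon^{-1/2})$ is necessary.

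## 1 INTRODUCTION

LINE fits node vectors to edges, and DeepWalk fits them to pairs within a window of a random walk (Tang et al., 2015; Perozzi et al., 2014). Anonymous (2026) compares these choices at fixed width in a graphon model of weak contrast $\eta$. When degrees vary, walking changes AUC by order $\eta^2$, and the leading term is a concave quadratic in the mass on longer lags. The effect is small, and its leading term has a single peak. That paper leaves the choice of window on a general graph unresolved.

We ask which functions of the window can occur as the AUC of the optimal embedding. There are reasons to expect restrictions. All windows use operators with the same eigenvectors. One-step training is a logistic fit to the very edges being predicted, so one might expect it to be at least as good as chance. If every nontrivial eigenvalue is small, longer lags do little except dilute the edges with random pairs.

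These facts restrict nothing. A small set of nodes can use up the whole width. The rank constraint then determines the scores of the remaining pairs, through a formula that is nonlinear in the walk.

### 1.1 OUR CONTRIBUTIONS

Theorem 1 shows that every AUC profile is approximately attained, for any finite family of distinct lag distributions. It concerns the unique global SGNS optimum. The graphons realizing different profiles have the same degrees and spectrum, so Corollary 1 rules out window selection from those quantities. Probability loss is almost the same at every window.

Theorem 2 gives a converse. On regular graphons, the one-step optimum of width $d$ has AUC at least $c/d^2$. A reversal of size $1-\varepsilon$ therefore requires width polynomial in $1/\varepsilon$, which is also what our construction uses. Corollary 2 transfers the profiles to sampled graphs.

### 1.2 Related work

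The closest work is Anonymous (2026). We use its model, objective and decoder, and its optimality certificate (Lemma 2 below). It proves that both signs of the AUC change occur, and that the SGNS nonlinearity moves the fitted subspace at second order. We determine the full range of the effect.

Levy and Goldberg (2014) and Qiu et al. (2018) identify the unconstrained SGNS target. Davison and Austern (2023) derive graphon limits of embeddings and show that tied inner products can lose information. Our factors are untied. Davison et al. (2024) and Zhang and Tang (2024) prove recovery guarantees for block models. Surrogate bounds control AUC regret by excess logistic loss over the Bayes predictor (Kotłowski et al., 2011; Agarwal, 2014). They do not apply usefully when the width leaves a large excess loss.

Theorems that prescribe an entire performance curve are known for GMRES with a given spectrum (Greenbaum et al., 1996) and for linear regression as dimension grows (Chen et al., 2021). Several of our ingredients also have precedents. A minority of extreme examples defeats convex losses in Long and Servedio (2010). Completing a low-rank matrix from some of its rows is the Nyström method (Williams and Seeger, 2001). Bojchevski and Günnemann (2019) degrade walk embeddings by perturbing the graph. Theorem 2 uses the isotropic position of Tyler (1987) and Forster (2002), in the manner of the sign-rank bounds for expanders of Alon et al. (2016).

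## 2 MODEL AND EVALUATION

We identify a kernel with its operator on $L^2(\mu)$. The symbols $\|\cdot\|_2$ and $\|\cdot\|_{\rm op}$ denote the Hilbert–Schmidt and operator norms, and $\circ$ is the pointwise product. Put $\mathrm{sp}(z)=\log(1+e^z)$ and $\sigma=\mathrm{sp}'$.

**Definition 1 (Regular graphon and walks).** On a probability space $(\mathcal X,\mu)$, a regular graphon of density $v$ is $B=v(1+K)\in[0,1]$, where $K$ is symmetric and $K\mathbf 1=0$. It is a block graphon if $\mathcal X$ is finite. A lag law $\omega$ is a finitely supported distribution on the positive integers with $\omega_1>0$. Its walk-pair density is

$$R_\omega=1+p_\omega(K),\qquad p_\omega(\lambda)=\sum_{\ell}\omega_\ell\lambda^\ell .$$

Window $T$ is the uniform law on $\{1,\dots,T\}$.

**Definition 2 (Fixed-width SGNS).** Fix $b>1$ and a cap $L\ge\log(3b/2)$. A score $F$ is feasible at width $d$ if $\operatorname{rank}F\le d$ and $|F|\le L$. It need not be symmetric. An optimum $F_\omega$ minimizes

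$$\mathcal L_\omega(F)=\mathbb E_{\mu^2}\big[R_\omega\,\mathrm{sp}(-F)+b\,\mathrm{sp}(F)\big]$$

over feasible scores. Its prediction is $q_\omega=vb\,e^{F_\omega}$. The cutoff is *separated* if the $d$th largest absolute eigenvalue of $K$ is less than half the $(d-1)$th.

Anonymous (2026) takes $L=\log(3b/2)$ and assumes this separation.

**Definition 3 (Evaluation).** Edges and nonedges have laws $P_+=(B/v)\mu^2$ and $P_-=\frac{1-B}{1-v}\mu^2$. For independent $e^\pm\sim P_\pm$,

$$\mathrm{AUC}(q)=\Pr\{q(e^+)>q(e^-)\}+\tfrac12\Pr\{q(e^+)=q(e^-)\}.$$

Probability loss is $\mathrm{NLL}(q)=\mathbb E_{\mu^2}[-B\log q-(1-B)\log(1-q)]$.

## 3 RANKING ACROSS WALKS

### 3.1 Every profile occurs

**Theorem 1 (Prescribed AUC at every walk).** *Let $\Omega$ be a finite family of distinct lag laws, and let $0<\varepsilon<1$. There are a width $d$, a density $v$ and a finite multiset $\Sigma\subset(-\varepsilon,\varepsilon)$ with the following property. For every $a\in[0,1]^\Omega$, some regular block graphon of density $v$, whose kernel $K$ has spectrum $\Sigma$, satisfies:*

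1. *The cutoff is separated, and each $\omega\in\Omega$ has a unique width-$d$ optimum.*
2. *$|\mathrm{AUC}(q_\omega)-a_\omega|\le\varepsilon$ for every $\omega\in\Omega$.*
3. *$\mathrm{AUC}(B)\ge1-\varepsilon$, and $|\mathrm{NLL}(q_\omega)-\mathrm{NLL}(q_{\omega'})|\le\varepsilon v$ for all $\omega,\omega'\in\Omega$.*

*If the weights $\omega_1$ are distinct, as they are for uniform windows, one can take $d\le C\varepsilon^{-4}\log^2(2/\varepsilon)$, where $C$ depends only on $b,L,\Omega$.*

For example, AUC can alternate between almost zero and almost one over windows $1,\dots,10$. Knowing it at nine of these windows says nothing about the tenth.

Contrast in Theorem 1 is weak in operator norm but not entrywise. This is unavoidable: if $|K|\le\eta$ and $v\le1/2$, every score has AUC $\frac12+O(\eta)$.

**Corollary 1 (No spectral selection rule).** *Fix $\Omega$ and $\varepsilon$. Any randomized rule that selects a lag law from the width, degrees and spectrum has expected AUC at most $1/|\Omega|+\varepsilon$ on an instance where the best law has AUC at least $1-\varepsilon$.*

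*Proof.* The rule receives the same input for all targets in Theorem 1. Give target one to the law it is least likely to select, and zero to the others. □

### 3.2 The width that is needed

**Theorem 2 (A floor for one-step ranking).** *On every regular graphon with $v\le1/2$, every one-step optimum of width $d\ge2$ satisfies*

$$\mathrm{AUC}(q_1)\ge c/d^2,$$

*where $c>0$ depends only on $b$ and $L$. Moreover, every feasible $F$ satisfies*

$$\mathcal L_1(-\log b)-\mathcal L_1(F)\le L\cdot\mathrm{AUC}(q_1).\tag{1}$$

An AUC gain of $1-\varepsilon$ over one step thus requires $d\ge\sqrt{c/\varepsilon}$. By (1), it also requires that no score of that width improve much on the constant score in one-step loss. Any construction must hide a nearly perfect ranking from the training objective.

### 3.3 Sampling the graph

Draw $N$ independent types from $\mu$, and then independent edges from $B$. The *expected objective* of this graph uses its stationary walk-pair weights and stationary negatives.

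**Corollary 2 (Sampled graphs).** *Fix a graphon constructed for Theorem 1. With probability tending to one as $N\to\infty$, for each $\omega\in\Omega$, every feasible minimizer of the expected objective has AUC within $2\varepsilon$ of $a_\omega$ for independent future edges.*

## 4 FROM ANCHOR GROUPS TO THE SGNS OPTIMUM

### 4.1 The graphon

The graphon has a *bulk*, which determines AUC, and small *anchor groups*, which determine the embedding. Take $\varepsilon$ small and put $h=|\Omega|$. Let $n\ge16$ be a power of four, and set

$$m=n/4,\qquad d=1+hn,\qquad \pi=\varepsilon/h .$$

The bulk $\mathcal X_0=\{\pm1\}^m$ has mass $\pi_0=1-\varepsilon$. Each anchor group $\mathcal X_1,\dots,\mathcal X_h$ has $n$ types and mass $\pi_i=\pi$. The measure is uniform within each group. Decompose

$$L^2(\mu)=\mathcal E\oplus\mathcal H\oplus\mathcal B.$$

Here $\mathcal E$ consists of functions constant on each group, $\mathcal H$ of functions supported on the anchors and centered on each anchor group, and $\mathcal B$ of centered functions supported on the bulk. We define one kernel on each summand.

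**Groups.** For $\tau\in[1/20,1/10]$ and $\beta=\tau\pi$, put

$$K_c(x,y)=\beta(\mathbf 1_{g=g'}/\pi_g-1),\qquad x\in\mathcal X_g,\ y\in\mathcal X_{g'}.$$

It has eigenvalue $\beta$ on the centered part of $\mathcal E$.

**Anchors.** Let $H$ be the $n\times n$ Kronecker power of $\mathbf 1\mathbf 1^\top-2I_4$. It is a symmetric sign matrix with constant diagonal, row sums $\sqrt n$, and $H^2=nI$. For amplitudes $\delta_i>0$, put

$$K_a=\delta_i(H-n^{-1/2})\quad\text{on }\mathcal X_i\times\mathcal X_i,$$

and zero elsewhere. Its eigenvalues on the centered functions of group $i$ are $\pm\lambda_i$, where $\lambda_i=\pi\delta_i/\sqrt n$. Since $\operatorname{tr}H=\pm n$, each multiplicity is at least $(n-\sqrt n)/2-1\ge m$. Choose orthonormal eigenfunctions $u_{j,i,\pm}$ for $1\le j\le m$.

**Bulk.** Put $\rho_0=\sqrt{8\log(1/\varepsilon)/m}$, with $n$ large enough that $\rho_0<\varepsilon$. Let $\rho=\rho_0$ with probability $1-\varepsilon$, and $\rho=-\rho_0(1-\varepsilon)/\varepsilon$ otherwise. Define

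$$K_r(x,y)=\mathbb E_\rho\prod_{j=1}^m(1+\rho x_jy_j)-1\quad\text{on }\mathcal X_0\times\mathcal X_0,$$

and zero elsewhere. A character of degree $k\ge1$ has eigenvalue $\pi_0\mathbb E\rho^k$. With $\chi_j(x)=x_j\mathbf 1_{\mathcal X_0}(x)$, this gives

$$K_r\chi_j=0,\qquad \|K_r\|_{\rm op}\le\mathbb E\rho^2\le\frac{32\log(1/\varepsilon)}{\varepsilon n}.\tag{2}$$

The score $x^\top y$ ranks most edges above most nonedges, but the exceptional edges cancel its mean.

**Coupling.** For real coefficients $t_{j,i,\pm}$, define

$$A=\sum_{j,i,\pm}t_{j,i,\pm}(\chi_j\otimes u_{j,i,\pm}-u_{j,i,\pm}\otimes\chi_j),\qquad K(\gamma)=e^{\gamma A}(K_c+K_a+K_r)e^{-\gamma A}.\tag{3}$$

The operator $A$ is skew-symmetric and vanishes on $\mathcal E$. Thus $K(\gamma)\mathbf 1=0$, and the spectrum is independent of $t$ and $\gamma$. The kernel $1+K(0)$ is strictly positive. Put $v=\min\{\varepsilon,1/(2\max(1+K(0)))\}$. Then $v(1+K(\gamma))$ is a regular graphon for small $\gamma$.

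### 4.2 Minimizing score

Fix $\omega$ and write

$$\theta=p_\omega(\beta),\qquad \bar R=1+p_\omega(K_c)+p_\omega(K_a),\qquad F_0=\log(\bar R/b),\qquad \kappa=b\sigma'(L).$$

The logarithm is entrywise. The loss is $\kappa$-strongly convex on $\{|F|\le L\}$.

**Lemma 1 (Choice of parameters).** *For small $\varepsilon$, there are $\tau$, $\delta_1,\dots,\delta_h$ and $n$ for which the following hold.*

*(a) For each $\omega$, we have $0.9\le\bar R\le1.2$. The operator $F_0$ has range $\mathcal E\oplus\mathcal H$, preserves $\mathcal E$, and satisfies $F_0u_{j,i,\pm}=\Lambda_{i,\pm}(\omega)u_{j,i,\pm}$. If $s$ is its smallest nonzero singular value, then*

$$\|K_r\|_{\rm op}\le\tfrac18\min\{\kappa s,\ \kappa,\ \lambda_1,\dots,\lambda_h\}.\tag{4}$$

*(b) Every vector in $\mathbb R^\Omega$ is a nonnegative combination of the $2h$ vectors*

$$C_{i,\pm}(\omega)=\frac{p_\omega(\pm\lambda_i)^2}{(1-p_\omega(\beta))^2\,\Lambda_{i,\pm}(\omega)}.\tag{5}$$

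*If the weights $\omega_1$ are distinct, one can take $n\le C\varepsilon^{-4}\log^2(1/\varepsilon)$.*

**Proposition 1 (The optimum on the bulk).** *Fix these parameters and any $t$. For small $\gamma$, the graphon (3) has a unique width-$d$ optimum $F_\omega=F_0+O(\gamma)$. For bulk types $x,y$,*

$$F_\omega(x,y)=c_\omega(\gamma)+\gamma^2\sum_{j=1}^m w_j(\omega)\,x_jy_j+O(\gamma^3),\qquad w_j=\sum_{i,\pm}t_{j,i,\pm}^2\,C_{i,\pm},\tag{6}$$

*where $c_\omega(\gamma)$ does not depend on $x,y$.*

Together, these statements let us prescribe every coefficient $w_j(\omega)$ independently. The freedom comes from the logarithm. Up to positive factors depending only on $i$ or only on $\omega$, the response (5) is approximately

$$\pm\,1/\operatorname{artanh}(z_\omega\delta_i),$$

where $z_\omega$ is a number that distinguishes the lag laws. If $\operatorname{artanh}$ were linear, this matrix would have rank one. Its curvature allows rank $h$.

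## 5 SCOPE

**Limitations and conclusion.** The construction is a worst case, and we report no experiments. It has exponentially many types, very low density, and small score differences on the bulk. Corollary 2 gives no practical sample size. The proofs use a finite score cap and the stated decoder; they do not cover the small factor-norm bound in the experiments of Anonymous (2026), or a classifier trained on the embeddings. The exponents $1/2$ and $4$ do not match.

Within this setting, the closure of the attainable AUC profiles is the whole cube. A general guarantee about the preferred window must use more than degrees, eigenvalues and a separated cutoff.

## A THE ANCHOR GROUPS

We prove Lemma 1. Write

$$\omega_*=\min_{\omega\in\Omega}\omega_1,\qquad \nu=1-\theta+\theta/\pi,\qquad z_\omega=\omega_1/\nu .$$

**Choosing $\tau$.** The quantity

$$1/z_\omega=\{1+(1/\pi-1)p_\omega(\tau\pi)\}/\omega_1$$

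is a polynomial in $\tau$. Its constant term determines $\omega_1$, and its other coefficients then determine $\omega$. The $z_\omega$ are therefore distinct for all but finitely many $\tau$. Fix such a $\tau$.

**Choosing the amplitudes.** The functions $\delta\mapsto1/\operatorname{artanh}(z_\omega\delta)$ are linearly independent on $(0,\omega_*/200]$. Indeed, $1/\operatorname{artanh}$ is not rational, so its Laurent series at zero has infinitely many nonzero coefficients. A linear relation would give $\sum_\omega c_\omega z_\omega^k=0$ for arbitrarily large $k$. The largest $z_\omega$ with $c_\omega\ne0$ makes this impossible. We can thus choose $\delta_1,\dots,\delta_h$ in this interval so that

$$M_{\omega i}=1/\operatorname{artanh}(z_\omega\delta_i)$$

is an invertible matrix.

Constants in the rest of this appendix are independent of $n$. When the weights $\omega_1$ are distinct, they can also be made independent of small $\varepsilon$. To do so, take $\tau=1/10$. As $\varepsilon\to0$, the $z_\omega$ tend to the distinct limits $\omega_1/(1+\omega_1/10)$. Choose the $\delta_i$ for these limits, so that $M^{-1}$ stays bounded.

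**The entries of $\bar R$.** Between groups, $\bar R=1-\theta$. On the bulk, $\bar R=1-\theta+\theta/\pi_0$. On anchor group $i$, the operator $K_a^2$ is $\lambda_i^2$ times the centering projection. Splitting $p_\omega$ into its odd and even parts gives

$$\bar R=\nu+\delta_i\frac{p_{\rm odd}(\lambda_i)}{\lambda_i}(H-n^{-1/2})+\frac{p_{\rm even}(\lambda_i)}{\pi}(n\mathbf 1_{x=y}-1).\tag{7}$$

Here $p_{\rm odd}(\lambda_i)/\lambda_i=\omega_1+O(1/n)$ is at most one, and $p_{\rm even}(\lambda_i)\le\lambda_i^2$. The last two terms have total magnitude at most $3\delta_i\le3\omega_*/200$. Also $\omega_*/20\le\theta/\pi\le1/10$. Hence $0.9\le\bar R\le1.2$ everywhere, and $\bar R-(1-\theta)\ge\omega_*/40$ within each anchor group.

**The eigenvalues of $F_0$.** The diagonal of (7) is constant, and its other entries depend only on the sign in $H$. On this block we therefore have $F_0=f_0\mathbf 1\mathbf 1^\top+f_1H+f_2I$, with

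$$f_1=\operatorname{artanh}(z_\omega\delta_i)+O(n^{-1/2}),\qquad f_2=O(1).$$

Its row sums are constant, so $F_0$ preserves $\mathcal E$ and $\mathcal H$. It vanishes on $\mathcal B$. Each anchor type has mass $\pi/n$, so its eigenvalues on $\mathcal H$ are

$$\Lambda_{i,\pm}=\frac\pi n(\pm f_1\sqrt n+f_2)=\pm\frac{\pi}{\sqrt n}\big\{\operatorname{artanh}(z_\omega\delta_i)+O(n^{-1/2})\big\}.\tag{8}$$

On $\mathcal E$, the operator is $\log((1-\theta)/b)\,\mathbf 1\otimes\mathbf 1$ plus a diagonal operator. The diagonal entry for group $g$ is $\pi_g$ times the within-group average of $\log(\bar R/(1-\theta))$. The preceding bounds put every such entry in $[c\pi,C\pi]$.

For small $\varepsilon$, the lowest eigenvalue on $\mathcal E$ is at most $-\frac12\log b$. By interlacing, all the others are at least $c\pi$. Thus, for large $n$, the range of $F_0$ is $\mathcal E\oplus\mathcal H$, which has dimension $d$, and $s\ge c\pi/\sqrt n$.

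By (2), condition (4) and the requirement $\rho_0<\varepsilon$ hold once $\sqrt n\ge C\varepsilon^{-2}\log(1/\varepsilon)$. This proves (a).

**The responses.** Since $p_\omega(\pm\lambda_i)^2=\omega_1^2\lambda_i^2(1+O(n^{-1/2}))$, equation (8) gives

$$C_{i,\pm}(\omega)=\frac{\omega_1^2}{(1-\theta)^2}\cdot\frac{\pi\delta_i^2}{\sqrt n}\cdot\big\{\pm M_{\omega i}+O(n^{-1/2})\big\}.$$

The convex hull of the columns of $M$ and their negatives contains a ball about zero. For large $n$, so does the hull of the perturbed columns. Their nonnegative combinations therefore fill $\mathbb R^\Omega$. Positive row and column scalings preserve this property, which proves (b). □

## B THE CONSTRAINED SGNS MINIMUM

We prove Proposition 1. All parameters except $\gamma$ are now fixed, so the problem is finite-dimensional. We suppress $\omega$ and use subscripts $0,1,2$ for Taylor coefficients in $\gamma$. The loss gradient is

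$$G=(R+b)\circ\sigma(F)-R .$$

Let $Q$ project onto $\mathcal B$ and $P_{\mathcal E}$ onto $\mathcal E$. Put $P=I-Q$, and write $F_0^+$ for the pseudoinverse of $F_0$.

### B.1 Global optimality

**Lemma 2 (Anonymous, 2026, Lemma 2).** *Suppose a feasible $F$ has rank $d$, smallest nonzero singular value $s$, and a gradient $G$ whose row and column spaces are orthogonal to those of $F$. Then every feasible $F'$ satisfies*

$$\mathcal L(F')-\mathcal L(F)\ge\tfrac12\big(\kappa-\|G\|_{\rm op}/s\big)\|F'-F\|_2^2 .$$

*Proof.* For $c>\|G\|_{\rm op}/s$, the score $F$ is a best rank-$d$ approximation to $F-G/c$. Expanding this comparison gives $\langle G,F'-F\rangle\ge-\frac c2\|F'-F\|_2^2$. Now apply strong convexity. □

At $\gamma=0$ we have $R_0=\bar R+r$, where $r=p_\omega(K_r)$. Since $F_0$ is constant on the bulk,

$$G_0=-\sigma(-F_0)\circ r=QG_0Q,\qquad \|G_0\|_{\rm op}\le\|r\|_{\rm op}\le\|K_r\|_{\rm op}.$$

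Lemma 2 and (4) show that $F_0$ is the unique optimum, with quadratic growth. It lies strictly inside the cap and on the smooth manifold of rank-$d$ kernels. The Hessian of the loss on that manifold is therefore positive definite at $F_0$.

By compactness, all optima tend to $F_0$ as $\gamma\to0$. The implicit-function theorem gives exactly one critical point near $F_0$, analytic in $\gamma$. This point is consequently the unique global optimum:

$$F=F_0+\gamma F_1+\gamma^2F_2+O(\gamma^3).$$

It is symmetric, because its transpose is also optimal.

Varying $F$ by left multiplication gives the stationarity equation $GF=0$. The rank constraint gives $QFQ=QFP(PFP)^{-1}PFQ$. In particular,

$$QF_1Q=0,\qquad QF_2Q=QF_1F_0^+F_1Q.\tag{9}$$

### B.2 First order

Differentiating (3) and using $K(0)\chi_j=0$ gives

$$R_1=\sum_{j,i,\pm}t_{j,i,\pm}\,p_\omega(\pm\lambda_i)\,(\chi_j\otimes u_{j,i,\pm}+u_{j,i,\pm}\otimes\chi_j).\tag{10}$$

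This kernel is supported on bulk–anchor pairs. Put $W=(R_0+b)\circ\sigma'(F_0)\ge\kappa$. First-order stationarity reads

$$G_1F_0+G_0F_1=0,\qquad G_1=W\circ F_1-\sigma(-F_0)\circ R_1 .$$

On bulk–anchor pairs, $W=(1-\theta)\sigma(-F_0)$. Also $G_0R_1=0$ by (2). Hence $R_1/(1-\theta)$ solves the equation.

To check uniqueness, put $Y=F_1-R_1/(1-\theta)$. It is symmetric, $QYQ=0$, and $(W\circ Y)P=-G_0YF_0^+$. Thus

$$\kappa\|Y\|_2^2\le\langle W\circ Y,Y\rangle=\langle(W\circ Y)P,\ YP+QYP\rangle\le\frac{2\|G_0\|_{\rm op}}s\|Y\|_2^2 .$$

Condition (4) forces $Y=0$. We conclude that $F_1=R_1/(1-\theta)$ and $G_1=0$.

### B.3 Second order

Substituting (10) into (9) yields

$$\Psi:=QF_2Q=\sum_jw_j(\omega)\,\chi_j\otimes\chi_j .$$

It remains to exclude terms that depend on only one endpoint. Let $X=QF_2P_{\mathcal E}$. For $x$ in the bulk and $y\in\mathcal X_g$, it has the form $X(x,y)=\alpha_g(x)$ with $\alpha_g\in\mathcal B$. Its other rows vanish. By symmetry, on the bulk,

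$$F_2(x,y)=\text{constant}+\alpha_0(x)+\alpha_0(y)+\Psi(x,y).\tag{11}$$

We show that $X=0$.

Since $G_1=0$, second-order stationarity gives $G_2P=-G_0F_2F_0^+$. The operator $F_0^+$ commutes with $P_{\mathcal E}$, so

$$|\langle G_2,X\rangle|=|\langle G_0XF_0^+,X\rangle|\le\|K_r\|_{\rm op}\|X\|_2^2/s.\tag{12}$$

On the other hand, $R_0$ and $F_0$ are constant on the support of $R_1$. Expanding the gradient therefore gives, for a scalar $c'$,

$$G_2=W\circ F_2-\sigma(-F_0)\circ R_2+c'R_1\circ R_1 .$$

We pair each term with $X$.

*The $R_2$ term.* The factor $\sigma(-F_0)$ is constant on each $\mathcal X_0\times\mathcal X_g$. Since $A$ vanishes on $\mathcal E$, the function $R\mathbf 1_{\mathcal X_g}$ does not depend on $\gamma$. Thus $R_2\mathbf 1_{\mathcal X_g}=0$, and this term contributes zero.

*The squared term.* For bulk $x$ and $i\ge1$, orthonormality and $x_j^2=1$ give

$$\int_{\mathcal X_i}R_1(x,y)^2\,d\mu(y)=\sum_{j,\pm}t_{j,i,\pm}^2\,p_\omega(\pm\lambda_i)^2 .$$

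This is independent of $x$. Since $\alpha_i$ is centered, the contribution is again zero.

*The $W$ term.* Write $W=\bar W+\sigma'(F_0)\circ r$, where $\bar W=(\bar R+b)\circ\sigma'(F_0)\ge\kappa$. The kernel $\bar W$ is constant on each $\mathcal X_0\times\mathcal X_g$. Hence

$$\langle\bar W\circ F_2,X\rangle=\langle X,\bar W\circ X\rangle\ge\kappa\|X\|_2^2.$$

The kernel $r$ has zero row sums. The kernel $r\circ\Psi$ is translation invariant on the cube, so it has constant row sums there. By (11),

$$\langle r\circ F_2,X\rangle=\langle\alpha_0,r\alpha_0\rangle .$$

Its magnitude is at most $2\|K_r\|_{\rm op}\|X\|_2^2$, since $\pi_0\ge1/2$.

Combining these calculations with (12) and $\sigma'\le1/4$ gives

$$\kappa\|X\|_2^2\le(1/2+1/s)\|K_r\|_{\rm op}\|X\|_2^2 .$$

Condition (4) forces $X=0$. Since $F_1$ vanishes on the bulk, (11) proves (6). □

## C RANKING AND PROBABILITY COMPARISONS

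We prove Theorem 1 with errors $O(\varepsilon)$. Rescaling $\varepsilon$ gives the statement.

**A family of rankings.** For $0\le k\le m$, let

$$S_k(x,y)=\sum_{j\le k}x_jy_j-\sum_{j>k}x_jy_j .$$

Let $e^-$ be a uniform bulk pair. Independently, let $e^+$ have density $\prod_j(1+\rho_0x_jy_j)$ relative to that law. Put $J(k)=\Pr\{S_k(e^+)>S_k(e^-)\}$.

Hoeffding's inequality bounds each of

$$\Pr\{S_m(e^-)\ge m\rho_0/2\},\qquad \Pr\{S_m(e^+)\le m\rho_0/2\}$$

by $e^{-m\rho_0^2/8}=\varepsilon$. Therefore $J(m)\ge1-2\varepsilon$, and $J(0)\le2\varepsilon$ because $S_0=-S_m$.

Every atom of $S_k(e^-)$ has mass at most $m^{-1/2}$. Increasing $k$ by one changes the even integer $S_k(e^+)-S_k(e^-)$ by at most four. Thus

$$|J(k+1)-J(k)|\le5m^{-1/2}\le\varepsilon,$$

and ties have probability at most $\varepsilon$. For every target $a_\omega$, some $k_\omega$ consequently satisfies $|J(k_\omega)-a_\omega|\le2\varepsilon$.

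**Realizing them simultaneously.** Apply Lemma 1(b) separately for each $j$ to choose $t$ with

$$w_j(\omega)=\begin{cases}1,&j\le k_\omega,\\-1,&j>k_\omega.\end{cases}$$

By Proposition 1, for small $\gamma>0$ the optimum $F_\omega$ preserves every strict comparison made by $S_{k_\omega}$ on the bulk. This holds for all $\omega\in\Omega$ at once, and $q_\omega$ has the same ordering as $F_\omega$.

At $\gamma=0$, the law $P_+$ dominates $(1-\varepsilon)^3$ times the law of $e^+$, because $K_c\ge0$ on the bulk. Their total variation distance is therefore at most $4\varepsilon$ for small $\gamma$. Since $\mu^2=vP_++(1-v)P_-$ and $v\le\varepsilon$, the law $P_-$ is within $3\varepsilon$ of that of $e^-$. However the ties and the pairs outside the bulk are ordered,

$$|\mathrm{AUC}(q_\omega)-a_\omega|\le10\varepsilon.\tag{13}$$

**The remaining claims.** The $d-1=hn$ nonzero eigenvalues of $K_c+K_a$ have magnitudes between $\min_i\lambda_i$ and $\beta<\varepsilon$. Condition (4) gives separation. Neither the spectrum, the width nor the density depends on $a$.

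The true probabilities maximize AUC, so comparison with $S_m$ gives $\mathrm{AUC}(B)\ge1-10\varepsilon$.

Finally, $q_\omega/v=\bar R+O(\gamma)$ lies in $[0.8,1.3]$. It equals $1+O(\varepsilon)$ except on pairs within an anchor group, which have mass at most $\varepsilon$ under both $\mu^2$ and $P_+$. Hence

$$|\mathrm{NLL}(q_\omega)-\mathrm{NLL}(v)|\le v\,\mathbb E_{P_+}|\log(q_\omega/v)|+2\,\mathbb E_{\mu^2}|q_\omega-v|=O(\varepsilon v).\qquad\square$$

## D THE LOWER BOUND ON WIDTH

We prove Theorem 2. Let $F$ be a one-step optimum with AUC $a$, and put $\Gamma=\mathcal L_1(-\log b)-\mathcal L_1(F)$. Write $\mathbb E$ and $\mathbb E_\pm$ for expectation under $\mu^2$ and $P_\pm$. Note that $\mathbb E_+-\mathbb E=(1-v)(\mathbb E_+-\mathbb E_-)$.

**Small AUC limits the loss reduction.** The function $\mathrm{sp}(-z)+b\,\mathrm{sp}(z)$ is minimized at $-\log b$. Therefore

$$\Gamma\le(\mathbb E-\mathbb E_+)\,\mathrm{sp}(-F)=(1-v)\int_{-L}^L\sigma(-z)\{P_+(F>z)-P_-(F>z)\}\,dz .$$

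The expression in braces is at most $P_+(F>z)P_-(F\le z)\le a$. Since $\int_{-L}^L\sigma(-z)\,dz=L$, we obtain $\Gamma\le La$. This proves (1).

**A separating threshold.** Put $D=d+1$ and $\xi=1/(16D)$. If $a\ge\xi^2/2$, we are done. Otherwise the closed half-lines

$$\{z:P_+(F\ge z)\ge\xi\},\qquad\{z:P_-(F\le z)\ge\xi\}$$

are disjoint, since a common point would give $a\ge\xi^2/2$. Choose $z$ between them that is not an atom of $F$. The kernel $z-F$ has rank at most $D$. It is positive with $P_+$-probability above $1-\xi$, and negative with $P_-$-probability above $1-\xi$.

**Isotropic position.** Write its sign as that of $U(x)^\top V(y)$, with unit vectors in $\mathbb R^D$. Add independent Gaussian noise to $U(x)$, small enough to preserve the two strict probability bounds. Call the result $\widetilde U$.

The function $T\mapsto\mathbb E\log|T\widetilde U|$ is at least $\log\|T\|_{\rm op}-C$, because all one-dimensional projections of $\widetilde U$ have uniformly bounded densities. It therefore attains a minimum on $\{\det T=1\}$. Differentiating along traceless directions shows that $\widehat U=T\widetilde U/|T\widetilde U|$ has second-moment matrix $I/D$.

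Set $\widehat V=T^{-\top}V/|T^{-\top}V|$ and $Y=\widehat U^\top\widehat V$. This normalization preserves signs, and gives $|Y|\le1$ and $\mathbb EY^2=1/D$. Thus

$$\mathbb E_+Y-\mathbb E_-Y\ge\mathbb E_+|Y|+\mathbb E_-|Y|-4\xi\ge\mathbb EY^2-4\xi=\frac3{4D}.$$

**A feasible competitor.** Split the $D$ coordinates into three sets of size at most $d-1$, and average the corresponding parts of $Y$ over the added noise. Since $v\le1/2$, one resulting kernel $Z$ satisfies

$$\operatorname{rank}Z\le d-1,\qquad|Z|\le1,\qquad\mathbb E_+Z-\mathbb EZ\ge\frac1{8D}.$$

For $t=b/(2(1+b)^2D)$, the score $-\log b+tZ$ is feasible. Taylor's theorem and $\sigma'\le1/4$ give

$$\Gamma\ge\frac{tb}{8(1+b)D}-\frac{(1+b)t^2}{8}=\frac{b^2}{32(1+b)^3D^2}.$$

Together with $\Gamma\le La$, this proves the theorem. □

## E FROM THE POPULATION TO SAMPLED GRAPHS

We prove Corollary 2, holding the graphon fixed. Let $X_1,\dots,X_N$ be the sampled types, and let $\widehat C$ be the graph's matrix of stationary walk-pair probabilities.

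Type frequencies converge, and all degrees are $vN(1+o_P(1))$. The adjacency matrix differs from $(B(X_i,X_j))$ by $o_P(N)$ in operator norm. Taking finitely many powers of the transition matrix gives

$$\big\|N^2\widehat C-(R_\omega(X_i,X_j))\big\|_{\rm op}=o_P(N).$$

The stationary node probabilities are $N^{-1}(1+o_P(1))$, uniformly.

Approximate $\mathrm{sp}(-z)$ uniformly on $[-L,L]$ by a polynomial of degree $k$. Applied entrywise to a feasible score, this polynomial gives a bounded matrix of rank at most $(d+1)^k$, and hence of nuclear norm $O(N)$. Both weight matrices are nonnegative with bounded average entry. It follows that the sampled objective differs by $o_P(1)$, uniformly over feasible scores, from the objective with weights $R_\omega(X_i,X_j)/N^2$ and $b/N^2$.

Reweight the nodes so that each type has exactly its population mass. This changes the objective by another uniform $o_P(1)$. Let $\widehat F$ be a sampled minimizer and $\bar F$ its average over each pair of types. Averaging preserves feasibility, and strong convexity gives

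$$\mathcal L_\omega(\bar F)+\frac\kappa2\|\widehat F-\bar F\|_2^2\le\mathcal L_\omega(F_\omega)+o_P(1).$$

Uniqueness and compactness imply $\bar F\to F_\omega$, so $\widehat F$ converges in mean square to $(F_\omega(X_i,X_j))$. Degree correction changes the log-predictions by a common constant and a uniform $o_P(1)$ term.

The population score takes finitely many values. Its strict comparisons are therefore preserved outside a vanishing fraction of pairs. Estimate (13) used only strict comparisons, so it holds for the sampled fits with an additional $o_P(1)$ error. A union bound over $\Omega$ completes the proof. □
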